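# Tight Lower Bounds for Non-Interactive Truncation in Distributed Private Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ clients secret-share bits with sum $x$ among $k$ servers, privately against any $t$ of them. The *non-interactive truncation* problem asks the servers to obtain additive shares of an integer close to $x/\gamma$ without exchanging messages. The private selection protocol of Damgård, Keller, Nelson, Orlandi and Pagh does this by rounding $h=t+1$ integer shares, with error at most $h/2$, and gives the other servers no data. We study how much any other encoding can gain.

If $n\ge\binom kt(\gamma-1)$ and the output shares are integers, or residues modulo $M\ge 2^{k-1}h$, then the errors of every scheme span an interval of length at least $h(1-1/\gamma)$. Rounding attains exactly this length. For sufficiently small statistical leakage we also show:

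(i) With as many clients, integer outputs and $t\ge2$, the mean squared error is $\Omega(h^2/k)$, even when $\gamma$ divides $x$. This is tight for $k=O(t)$.

(ii) For fixed $k$, selection from $R$-valued scores computed coordinatewise without interaction has optimal worst-case error $(1+o(1))hn/R$ as $R,\,n/R\to\infty$, even if the scores are nonlinear.

Some condition on the modulus is necessary: for $\gamma=2$ and small $M$ we give a scheme that beats rounding, and a nearly matching lower bound.

## 1 Introduction

In the multi-central model of differential privacy [Ste20], clients send shares of their data to a few servers. Damgård et al. [DKN+23] solve *selection* in this model, that is, they find an approximately largest coordinate of a sum of binary vectors. Their cost is dominated by secure comparisons and grows with the length of the numbers compared. They shorten these numbers for free: the data is shared over the integers among $h=t+1$ computing servers, and each server divides its share by $\gamma=2^c$ and rounds. The rounding errors add up to at most $\Delta=h/2$, which contributes $2\gamma\Delta$ to their bound on the selection error.

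There is reason to hope for less. The protocol has $k=2t+1$ servers, and $t$ of them never receive data. If all servers held replicated or Shamir shares, they could multiply secrets without interaction, and more servers would allow polynomials of higher degree. Could this be used to recover some of the lost carries? Earlier impossibility results for local share conversion do not answer the question (Section 5). We prove the following.

- **Worst-case error.** Rounding is exactly optimal, for every number of servers, given enough clients and integer outputs or a large enough modulus (Theorem 3.1). For fixed $k$, a negligible failure probability does not help (Theorem 3.3).
- **Mean squared error.** For integer outputs, $t\ge2$, $k=O(t)$, enough clients and small leakage, rounding is optimal up to a constant factor (Theorem 3.2).
- **Selection.** For fixed $k$ and small leakage, its trade-off between score length and worst-case selection error is optimal among coordinatewise non-interactive schemes, including the leading constant (Theorem 3.4).
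- **Where extra servers help.** They help when the modulus is small (Corollary 4.3), and when there are very many of them and a constant failure probability is allowed (Proposition 4.4).

These results concern the compression step, separately from the noise added for differential privacy. They do not restrict interactive truncation.

**Problem formulation.** Fix integers $k>t\ge1$ and $\gamma\ge2$, and write
$$h=t+1,\qquad N=\binom kt,\qquad n_0=N(\gamma-1).$$

**Definition 1.1 (Local scheme).** Each of $n$ clients holds a bit and, independently of the others, samples one message for each server from a joint distribution that depends on the client and its bit. The servers may also hold correlated randomness that is independent of the clients. All distributions are discrete. Server $i$ computes a value $y_i$ from what it holds, in $\mathbb Z$ or in $\mathbb Z_M$. The *result* is $y=\sum_i y_i$.

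Let $x$ be the sum of the bits. The *error* is $y-x/\gamma$, and the *scaled error* is $u=\gamma y-x$, which lies in $\mathbb Z$ or $\mathbb Z_{\gamma M}$. A scheme has *width* at most $W$ if one interval of length $W$ contains the error of every execution on every input. A residue is said to lie in an interval if one of its representatives does. An error bound $\Delta$ gives width at most $2\Delta$.

Message length and computation are unrestricted, and the encoding need not be linear. Any linear sharing of the result converts locally to an additive one, so such outputs are covered too.

**Definition 1.2 (Privacy).** A local scheme is *$\delta$-private* if, for every client and every set of $t$ servers, the messages to these servers under the bits 0 and 1 have statistical distance at most $\delta$.

Our bounds on the width need only $\delta<1$. They therefore apply whenever the servers' views are differentially private with nontrivial parameters.

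> **Algorithm 1: Split-and-round (after [DKN+23])**
>
> 1. Fix a multiple $K$ of $\gamma$. Each client draws $t$ uniform integers from $\{0,\dots,K-1\}$ and chooses one more integer so that the $h$ numbers sum to its bit. It sends the $i$th number to server $i$.
> 2. Server $i\le h$ adds its numbers to get $x_i$ and outputs $\lfloor x_i/\gamma\rfloor$. The other servers output 0.

This scheme is $(1/K)$-private. It has $-u=\sum_{i\le h}(x_i\bmod\gamma)$, so its width is at most $h(1-1/\gamma)$. Any $t$ of the residues $x_i\bmod\gamma$ are independent and uniform.

Rounding to the nearest integer, as in [DKN+23], centers the error. If ties are broken at random and $t\ge2$, the $h$ rounding errors have mean zero and are pairwise independent. The mean squared error is then at most
$$h\left(\frac1{12}+\frac1{6\gamma^2}\right).\tag{1}$$

**Technical overview.** A coupling finds a copy of replicated secret sharing inside any local scheme. On this copy, the first $t$ moments of $u$ do not depend on $x\bmod\gamma$, although $u\equiv-x\pmod\gamma$. The generating function of $u$ must then vanish to order $h$ at every nontrivial $\gamma$th root of unity, which gives the exact width.

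For the mean squared error we split $u$ into orthogonal parts, one for each server, and apply the Schwarz lemma. For nonlinear scores we show that the moments are nearly polynomials in $x$. For small moduli fewer moments agree, and their number is controlled by the chromatic number of a Kneser hypergraph.

## 2 Truncation in the replicated model

Let $\mathcal T$ be the family of $t$-subsets of $[k]$. Let $\Omega=\{0,\dots,\gamma-1\}^{\mathcal T}$, and write $|r|=\sum_T r_T$ for $r\in\Omega$. In this section expectations are over uniform $r$.

A function on $\Omega$ is *$i$-local* if it ignores all coordinates $r_T$ with $i\in T$. A function into an abelian group is *decomposable* if it equals $g_1+\dots+g_k$ with each $g_i$ $i$-local. For example, $|r|$ is decomposable, because every $T$ omits some server.

We use two facts throughout. A function of at most $t$ local functions ignores some coordinate. A function that ignores a coordinate is independent of $|r|\bmod\gamma$.

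Let $P_if$ be $f$ evaluated after setting $r_T=0$ for all $T\ni i$. These operators commute. Put $D=\prod_{i=1}^k(1-P_i)$.

**Lemma 1.** *For every $f$, the function $f-Df$ is decomposable, and $Df=0$ if $f$ is decomposable. If $f:\Omega\to\mathbb Z$ takes values in an interval of length $w$, then $|Df|\le2^{k-1}w$. If such an $f$ is decomposable modulo an integer $L>2^{k-1}w$, then it is decomposable over $\mathbb Z$.*

*Proof.* We have $1-D=\sum_iP_i\prod_{l<i}(1-P_l)$, and $P_i$ produces $i$-local functions. The factor $1-P_i$ annihilates $i$-local functions. This proves the first sentence.

The value $Df(r)$ is a signed sum of $2^k$ values of $f$, half with each sign, which proves the bound. Under the last hypothesis $Df\equiv0\pmod L$ and $|Df|<L$, so $Df=0$. ∎

Call $U:\Omega\to\mathbb Z$ *$s$-blind* if, for each $0\le p<s$, the power $U^p$ is a sum of functions that each ignore some coordinate. Expanding the power shows that decomposable functions are $h$-blind.

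**Lemma 2.** *Let $U$ be $s$-blind with $U(r)\equiv-|r|\pmod\gamma$. Then the moments of $U$ of order less than $s$ are unchanged by conditioning on $|r|\bmod\gamma$, and*
$$\max U-\min U\ge s(\gamma-1).$$

*Proof.* The first claim follows from the second fact above. It implies that
$$\mathbb E[U^p\omega^U]=\mathbb E[U^p]\,\mathbb E[\omega^{-|r|}]=0$$
for all $p<s$ and all $\gamma$th roots of unity $\omega\ne1$.

The polynomial $H(z)=\mathbb E[z^{U-\min U}]$ is nonzero and has degree $\max U-\min U$. For $p<s$, the derivative $H^{(p)}(\omega)$ is a linear combination of the expectations just shown to vanish. Thus $H$ has $\gamma-1$ distinct roots of multiplicity at least $s$. ∎

Equality forces $H(z)=\big((1+z+\dots+z^{\gamma-1})/\gamma\big)^s$. For $s=h$ this is, up to a shift, the law of the scaled error of Algorithm 1 when $x\bmod\gamma$ is uniform.

**Lemma 3.** *If $U:\Omega\to\mathbb Z$ is decomposable and $U(r)\equiv-|r|\pmod\gamma$, then*
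$$\mathbb E[(U/\gamma)^2]\ge\frac{h^2}{4\pi^2k}.$$

*Proof.* Let $Q_j$ average over the coordinates $T\ni j$. These are commuting orthogonal projections, and $\prod_j(1-Q_j)U=0$. The functions
$$g_j=Q_j\prod_{l<j}(1-Q_l)\,U/\gamma$$
are therefore $j$-local, pairwise orthogonal, and sum to $U/\gamma$.

Put $z_j=e^{2\pi\mathrm i g_j}$ and $\chi=e^{2\pi\mathrm i|r|/\gamma}$, so that $\chi\prod_jz_j=1$. For $b\in(0,1)$ define
$$\zeta_j=\frac{z_j-b}{1-bz_j},\qquad \phi_j(w)=\frac{b+w\zeta_j}{1+bw\zeta_j},\qquad \psi(w)=\mathbb E\Big[\chi\prod_{j=1}^k\phi_j(w)\Big].$$
Since $|\zeta_j|=1$, each $\phi_j$ is analytic for $|w|<1/b$ and has modulus at most 1 on the unit disc. Also $\phi_j(0)=b$ and $\phi_j(1)=z_j$. Hence $\psi(1)=1$, and $|\psi|\le1$ on the disc.

Because $\phi_j(0)$ is constant, the coefficient of $w^p$ in $\prod_j\phi_j(w)$ is a sum of terms that each involve at most $p$ of the $\zeta_j$. For $p\le t$ each such term is independent of $\chi$, and $\mathbb E\chi=0$. So $\psi$ vanishes to order at least $h$ at 0. The Schwarz lemma gives $|\psi(w)|\le|w|^h$, and letting $w\uparrow1$ gives $\operatorname{Re}\psi'(1)\ge h$.

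On the other hand, $\psi'(1)=\sum_j\mathbb E[\phi_j'(1)/\phi_j(1)]$. With $\tau=(1-b)/(1+b)$, direct calculation gives
$$\frac{\phi_j'(1)}{\phi_j(1)}=\frac{|1-bz_j|^2}{1-b^2}=\tau+\Big(\frac1\tau-\tau\Big)\sin^2(\pi g_j)\le\tau+\frac{\pi^2g_j^2}{\tau}.$$
By orthogonality, $h\le k\tau+\pi^2\,\mathbb E[(U/\gamma)^2]/\tau$. Choose $b$ so that $\tau=h/(2k)$. ∎

## 3 Lower bounds for arbitrary secret sharing

### 3.1 Reduction to the replicated model

Write $\theta=(1-\delta)^{n_0}$. This is close to 1 when $\delta\ll1/n_0$. The next lemma adapts a coupling argument from [BIW10, BGI+18].

**Lemma 4.** *Consider a $\delta$-private local scheme with $\delta<1$ and $n\ge n_0$. There is a random decomposable function $U$ from $\Omega$ to $\mathbb Z$ (respectively $\mathbb Z_{\gamma M}$) with $U(r)\equiv-|r|\pmod\gamma$ and the following property. For each $r$ there is an input with sum $|r|$ whose scaled error $u$ satisfies*
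$$\mathbb E\,\varphi(U(r))\le\theta^{-1}\,\mathbb E\,\varphi(u)\qquad\text{for every function }\varphi\ge0.$$

*Proof.* Assign $\gamma-1$ clients to each $T\in\mathcal T$. For a client assigned to $T$, sample two tuples of messages, one for each bit. Couple them so that the messages to $T$ agree with probability at least $1-\delta$, independently for different clients. Sample the remaining clients' messages with bit 0, and sample the servers' randomness.

Each $r\in\Omega$ now specifies an execution: in group $T$, the first $r_T$ clients use their messages for 1 and the others use their messages for 0. This has the distribution of a real execution with sum $|r|$. Let $U(r)$ be its scaled error.

Condition on the event that all couplings agree, which has probability at least $\theta$. This gives the stated inequality. On this event $y_i$ is an $i$-local function of $r$, so $U=\gamma\sum_iy_i-|r|$ is decomposable. ∎

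### 3.2 The error of truncation

**Theorem 3.1.** *Let $n\ge n_0$ and $\delta<1$. Every $\delta$-private local scheme with outputs in $\mathbb Z$, or in $\mathbb Z_M$ with $M\ge2^{k-1}h$, has width*
$$W\ge h(1-1/\gamma).$$
*Algorithm 1 attains this bound.*

*Proof.* We may assume $W<h$. By Lemma 4, almost surely all values of $U$ lie in one interval of length $\gamma W$. Fix such a $U$.

In the modular case, replace its values by their representatives in that interval. Since $2^{k-1}\gamma W<\gamma M$, Lemma 1 shows that the resulting function is decomposable over $\mathbb Z$. In both cases $U$ is $h$-blind, and Lemma 2 gives $\gamma W\ge h(\gamma-1)$. ∎

In particular, the bound $\Delta=h/2$ of [DKN+23] cannot be lowered below $(1-2^{-c})h/2$. The theorem also covers local truncation of a single arbitrary secret held in a $t$-private linear scheme over $\mathbb Z_{\gamma M}$. Such a procedure can be applied to the sum of any number of sharings, so the condition on $n$ costs nothing there.

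For $t=1$, truncation can be made exact on multiples of $\gamma$ by having one server round up and the other round down. The next theorem shows that, for integer outputs, no number of servers extends this to $t=2$.

**Theorem 3.2.** *Let $t\ge2$, $n\ge n_0$ and $\delta<1$. Suppose a $\delta$-private local scheme with outputs in $\mathbb Z$ has mean squared error at most $\sigma^2$ on every input whose sum is a multiple of $\gamma$. Then*
$$\sigma^2\ge\theta\cdot\max\left\{\frac{h^2}{4\pi^2k},\ \frac{\lfloor\gamma/2\rfloor^2}{\gamma^2}\right\}.$$

*Proof.* By Lemma 4 and averaging, we can fix $U$ so that the mean of $(U(r)/\gamma)^2$ over the points with $|r|\equiv0\pmod\gamma$ is at most $\sigma^2/\theta$. Since $h\ge3$, Lemma 2 shows that this mean is the same on every residue class and on all of $\Omega$.

Lemma 3 now gives the first bound. The second holds because $|U(r)|\ge\lfloor\gamma/2\rfloor$ whenever $|r|\equiv\lfloor\gamma/2\rfloor\pmod\gamma$. ∎

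For $k=2t+1$ the bound is at least $\theta h/(8\pi^2)$, which matches (1) up to a constant factor when $\delta\ll1/n_0$. For $t=2$ and any $k$, both bounds tend to $1/4$ as $\gamma\to\infty$ and $\theta\to1$.

By Theorem 3.1, the scaled error cannot be confined to $h(\gamma-1)$ consecutive integers. We next bound how often it leaves such a range.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, let $s$ be an integer with $1\le s\le\gamma/h$, and let $I$ consist of $h(\gamma-s)$ consecutive integers. If $\Pr[u\notin I]\le\beta$ on every input, then*
$$\beta\ge\theta\,2^{-kh}\left(\frac{s}{6\gamma}\right)^t.$$
*For a suitable $I$, Algorithm 1 has $\beta\le(hs/\gamma)^t$.*

*Proof.* Take $U$ from Lemma 4. Let $\tilde U(r)$ be the representative of $U(r)$ in $I$ if there is one, and otherwise any element of $I$ congruent to $-|r|$ modulo $\gamma$. Such an element exists since $|I|\ge\gamma$.

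By Lemma 1, $V=\tilde U-D\tilde U$ is decomposable over $\mathbb Z$, and $|D\tilde U|<2^{k-1}h\gamma$. Since $D$ annihilates $|r|$, we also have $V(r)\equiv-|r|\pmod\gamma$.

Suppose that $U$ lies in $I$ at all $2^k$ points that occur in $D\tilde U(r)$. Then $D\tilde U(r)=0$; in the modular case this is because it is a multiple of $\gamma M$ of absolute value less than $\gamma M$. A union bound gives
$$\Pr_U[V(r)\notin I]\le2^k\beta/\theta\qquad\text{for every }r.\tag{2}$$

Put $V'=V-\min I$ and define
$$q(\rho)=\mathbb E_r\prod_{l=0}^{t-1}(V'(r)-\rho-l\gamma).$$
This is a polynomial in $\rho$ of degree $t$ with leading coefficient $\pm1$.

Let $\rho_j=\gamma-1-js$ for $0\le j\le t$. By Lemma 2, we may compute $q(\rho_j)$ conditioned on $V'\equiv\rho_j\pmod\gamma$, an event that depends only on $|r|\bmod\gamma$. Since $0\le\rho_j<\gamma$ and $\rho_j+t\gamma\ge|I|$, the product then vanishes whenever $V\in I$. Each factor always has absolute value at most $2^kh\gamma$. Taking expectations over $U$ and using (2),
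$$t!\,s^t=\mathbb E_U\Big|\sum_{j=0}^t(-1)^j\binom tjq(\rho_j)\Big|\le2^t(2^kh\gamma)^t\,2^k\beta/\theta.$$
The lower bound follows from $h^t/t!\le e^t$ and $2e<6$.

For Algorithm 1, take $I=\{-h(\gamma-s)+1,\dots,0\}$. The scaled error leaves $I$ only if each of $t$ independent uniform residues takes one of its $hs$ largest values. ∎

### 3.3 Selection from short scores

Selection does not require the result to approximate $x/\gamma$. Any score that preserves large gaps would do. Consider a local scheme whose results lie in $\{0,\dots,R-1\}$, with outputs in $\mathbb Z$ or in $\mathbb Z_M$ for any $M\ge R$. For an integer $G\ge0$, say that it has *resolution* $G$ if any two executions with sums $x'>x+G$ have results $y'>y$.

Run such a scheme independently on each of $d\ge2$ coordinates and report the largest result, breaking ties by index. The reported coordinate is always within $G$ of the maximum exactly when the scheme has resolution $G$.

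**Theorem 3.4.** *If such a scheme is $\delta$-private with $\delta<1/(4n^N(R+t)^t)$, then its resolution satisfies*
$$G\ge\frac{hn}{R+2^kh}-hN-1.$$
*For $h<R\le n$, Algorithm 1 with a suitable $\gamma$ and a public shift has resolution at most $hn/(R-h)$.*

*Proof.* For the upper bound take $\gamma=\lceil n/(R-h)\rceil$. Since $x-h(\gamma-1)\le\gamma y\le x$, the results lie among $\lfloor n/\gamma\rfloor+h\le R$ consecutive integers. The resolution is $h(\gamma-1)\le hn/(R-h)$.

For the lower bound, let $\mathrm{lo}(x)$ and $\mathrm{hi}(x)$ be the smallest and largest results possible with sum $x$. We show that $\mathrm{hi}(x)-\mathrm{lo}(x)\ge t$ for most $x$.

*Step 1: removing large jumps.* Call $x\le n-N$ *rough* if the results possible with sums $x,\dots,x+N$ span an interval of length at least $R/2^{k-1}$. Repeatedly take the smallest remaining rough $x$ and delete $x,\dots,x+G+N$.

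By the resolution property, the spans of the chosen points are disjoint, so fewer than $2^{k-1}$ points are chosen. What remains of $\{0,\dots,n\}$ is a union of at most $2^{k-1}$ intervals, which we call *segments*. Call a point *kept* if it lies in a segment but is not among its first $G+1$ points. At most $2^k(G+1)+2^{k-1}N$ points are not kept.

*Step 2: moments are nearly polynomial.* Fix $v\in\{0,\dots,R-1\}$ and put $F(y)=\prod_{l=0}^{t-1}(y-v-l)$. Let $\mu(x)$ be the expectation of $F(y)$ on a uniformly random input with sum $x$, and let $\nabla$ be the forward difference. We claim that
$$|\nabla^N\mu(x)|<N!/n^N\tag{3}$$
whenever $x,\dots,x+N$ lie in one segment.

Order the clients at random. Give the first $x$ the bit 1, assign the next $N$ to the $N$ sets in $\mathcal T$, and give the rest the bit 0. Couple the messages as in Lemma 4, without conditioning. This defines results $y(r)$ for $r\in\{0,1\}^{\mathcal T}$, and
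$$\nabla^N\mu(x)=\mathbb E\sum_r(-1)^{N-|r|}F(y(r)).$$

With probability at least $1-N\delta$ all couplings agree. Then $y$ is decomposable over $\mathbb Z$; in the modular case this follows from Lemma 1, since $x$ is not rough. Thus $F(y)$ is a sum of functions that each ignore a coordinate, and the alternating sum is zero. Hence $|\nabla^N\mu(x)|\le N\delta\,2^N(R+t)^t$. This gives (3), because $2^{N-2}\le(N-1)!$.

*Step 3: few points have a narrow range.* We claim that fewer than $N$ kept points satisfy $\mathrm{lo}(x)=v$ and $\mathrm{hi}(x)<v+t$. Suppose that $\xi_1<\dots<\xi_N$ are such points. They are within distance $G$ of each other, so they lie in one segment. Let $\xi_0$ be its first point.

We have $\mu(\xi_j)=0$ for $j\ge1$. Since $\xi_1>\xi_0+G$, all results at $\xi_0$ are below $v$, so $|\mu(\xi_0)|\ge1$. The function
$$g(x)=\mu(x)-\mu(\xi_0)\prod_{j=1}^N\frac{x-\xi_j}{\xi_0-\xi_j}$$
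vanishes at $\xi_0,\dots,\xi_N$. The $N$th difference of its second term is a constant of absolute value at least $N!/n^N$. By (3), $\nabla^Ng$ has one strict sign on $\{\xi_0,\dots,\xi_N-N\}$.

This contradicts the discrete form of Rolle's theorem. Indeed, if a function has weakly alternating signs at $m+1$ increasing integers, its difference has weakly alternating signs at $m$ integers, one in each gap. Applying this $N$ times to both $g$ and $-g$ shows that $\nabla^Ng$ takes a nonnegative and a nonpositive value on that set.

*Step 4: counting.* By Step 3, for all but at most $RN$ kept points the interval $[\mathrm{lo}(x),\mathrm{hi}(x)]$ contains at least $h$ integers. Each of the $R$ values lies in this interval for at most $G+1$ choices of $x$. Therefore
$$R(G+1)\ge h\big(n-2^k(G+1)-2^{k-1}N-RN\big),$$
and rearranging proves the theorem. ∎

For fixed $k$, the best resolution is thus $(1+o(1))hn/R$ as $R\to\infty$ and $n/R\to\infty$. In this regime, worst-case selection error $\alpha n$ requires scores of $\log_2(h/\alpha)-o(1)$ bits.

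**Three servers.** The experiments in [DKN+23] use $k=3$ and $t=1$, where rounding has $\Delta=1$. Theorem 3.1 gives $\Delta\ge1-1/\gamma$ as soon as $n\ge3(\gamma-1)$ and $M\ge8$. Under its condition on $\delta$, Theorem 3.4 places the best resolution between $2n/(R+16)-7$ and $2n/(R-2)$.

## 4 When extra servers help

### 4.1 Small moduli

We use the following theorem of Sarkaria [Sar90]. See [LZ07] for the roles of primality and of repeated sets.

**Sarkaria's theorem.** *Let $m$ be prime, and color the $\kappa$-subsets of $[k]$ with $p$ colors, where $(m-1)p<(m-1)k-m(\kappa-1)$. Then some $m$ sets of one color, not necessarily distinct, have empty common intersection.*

**Theorem 4.1.** *Let $n\ge n_0$ and $\delta<1$, and let $m$ be a prime with $2^{m-1}h\le M$. Every $\delta$-private local scheme with outputs in $\mathbb Z_M$ has width*
$$W\ge\left(h-\left\lfloor\frac{k-h}{m-1}\right\rfloor\right)\left(1-\frac1\gamma\right).$$

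*Proof.* Let $s=h-\lfloor(k-h)/(m-1)\rfloor$. We may assume $s\ge1$ and $W<h$. As in Theorem 3.1, fix $U:\Omega\to\mathbb Z$ with values in an interval of length $\gamma W$ that is decomposable modulo $\gamma M$ and congruent to $-|r|$ modulo $\gamma$.

Let $P_T$ set the single coordinate $r_T$ to zero. Then
$$U=\sum_{\mathcal S\subseteq\mathcal T}U_{\mathcal S},\qquad U_{\mathcal S}=\prod_{T\in\mathcal S}(1-P_T)\prod_{T\notin\mathcal S}P_T\,U,$$
and $U_{\mathcal S}$ depends only on the coordinates in $\mathcal S$.

Suppose that distinct sets $T_1,\dots,T_l$ cover $[k]$, with $l\le m$. The operator $\prod_j(1-P_{T_j})$ annihilates every local function. Applied to $U$, it gives multiples of $\gamma M$ of absolute value at most $2^{m-1}\gamma W<\gamma M$, hence zero. So $U_{\mathcal S}=0$ unless $\mathcal S$ is *free*, meaning that no $m$ or fewer of its members cover $[k]$.

Apply Sarkaria's theorem to the complements of the sets in $\mathcal T$, with $\kappa=k-t$. Its hypothesis becomes $p<s$, so $\mathcal T$ is not a union of fewer than $s$ free families. For $p<s$, every nonzero term in the expansion of $U^p$ therefore ignores a coordinate. Thus $U$ is $s$-blind, and Lemma 2 applies. ∎

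Algorithm 2 shows that the subtracted term is needed.

> **Algorithm 2: Halving with a committee** ($\gamma=2$, $M=2^a$, $a\ge1$)
>
> 1. Let $v=\min\{t,\lfloor(k-h)/a\rfloor\}$. Designate $t-v$ *single* servers. The other $k-t+v$ servers form the *committee*.
> 2. Each client splits its bit into uniformly random additive pieces modulo $2M$. There is one piece for each single server, sent to that server. There is also one piece for each $v$-subset of the committee, sent to the committee members outside that subset.
> 3. The servers add corresponding pieces over all clients, taking totals in $\{0,\dots,2M-1\}$.
> 4. Each single server outputs half its total, rounded down. The committee outputs additive shares of $\lfloor Z/2\rfloor\bmod M$, where $Z$ is the integer sum of the committee's totals.

**Proposition 4.2.** *Algorithm 2 is a $0$-private local scheme of width at most $(h-v)/2$.*

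*Proof.* Any $t$ servers either omit a single server or include at most $v$ committee members. In both cases they miss a piece, which proves privacy.

To implement the last step, expand $(-1)^Z=(1-2)^Z$:
$$\lfloor Z/2\rfloor=\frac{2Z-1+(-1)^Z}{4}\equiv\sum_{j=2}^{a+1}(-2)^{j-2}\binom Zj\pmod{2^a}.$$
By Vandermonde's identity, this is a sum of integer-valued terms that each depend on at most $a+1$ totals. The committee has more than $(a+1)v$ members, so some member knows all the totals in any given term. Assign each term to such a member.

Finally, $x-2y$ is congruent modulo $2M$ to the sum of $h-v$ discarded bits. ∎

**Corollary 4.3.** *Let $k=2t+1$, $\gamma=2$, $M=2^a$, $n\ge n_0$ and $\delta<1$. Suppose $t\to\infty$ with $a/\log t\to\infty$ and $a=o(t)$. Then the optimal width satisfies*
$$2W=h-(1+o(1))\,t/a.$$

*Proof.* By the prime number theorem there is a prime $m=(1-o(1))a$ with $2^{m-1}h\le2^a$. Combine Theorem 4.1 with Proposition 4.2. ∎

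### 4.2 Many servers and occasional failure

The factor $2^{-kh}$ in Theorem 3.3 cannot be replaced by one that is independent of $k$.

**Proposition 4.4.** *For all $t$, $\gamma$ and $\beta>0$ there is a $k$ with the following property. For all $n$ and $\delta>0$, some $\delta$-private local scheme with outputs in $\mathbb Z$ has $y=\lfloor x/\gamma\rfloor$ with probability at least $1-\beta$ on every input.*

*Proof.* Split each bit as in Algorithm 1, with $K\ge1/\delta$, but into $t\ell+1$ pieces. Use one server for each set of $\ell$ pieces. Any $t$ servers miss a piece, so the scheme is $\delta$-private.

Let $x_j$ be the total of the $j$th pieces and let $Z=\sum_j(x_j\bmod\gamma)$. Then
$$\lfloor x/\gamma\rfloor=\sum_j\lfloor x_j/\gamma\rfloor+\lfloor Z/\gamma\rfloor.$$
Apart from one bounded term, $Z$ is a sum of $t\ell$ independent uniform residues. By Chebyshev's inequality, for large $\ell$ it lies in a fixed window of $\ell+1$ consecutive integers with probability at least $1-\beta$.

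The polynomial of degree at most $\ell$ that interpolates $\lfloor Z/\gamma\rfloor$ on this window is an integer combination of $\binom Z0,\dots,\binom Z\ell$. By Vandermonde's identity it is a sum of integer-valued terms that each depend on at most $\ell$ totals. Assign each of these terms, and each $\lfloor x_j/\gamma\rfloor$, to a server that can compute it. ∎

We have not determined the optimal mean squared error for $k\gg t$ or for modular outputs, nor the optimal width for small moduli when $\gamma>2$.

## 5 Related work

Algorithm 1 and its error bound are due to Damgård et al. [DKN+23], who built on a proposal of Steinke [Ste20]. Local truncation of two-party shares appears in SecureML [MZ17], and truncation with interaction in [CS10]. Asi et al. [AFN+26] prove lower bounds for selection through noisy aggregation and give algorithms based on a sparse vector primitive. Their bounds concern privacy noise rather than truncation.

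Two-party local rounding underlies spooky encryption [DHRW16] and homomorphic secret sharing from lattices [BKS19]. The closest lower bound we know is by Benhamouda, Degwekar, Ishai and Rabin [BDIR18]. Using local leakage resilience, they rule out multi-party local share conversion from additive sharing and from Shamir sharing with a high threshold. Nguyen [Ngu26] has since studied the leakage resilience of Shamir's scheme below threshold rate one half. That line of work treats particular linear schemes and short outputs. Ours treats arbitrary encodings and thresholds, with long outputs, and determines the size of the error. It does not subsume the results of [BDIR18] on outputs modulo 2.

Replicated sharing converts locally to every linear scheme [CDI05]; see [BNNP25] for recent work on exact conversion. Reductions like Lemma 4 were used to limit multiplicative secret sharing [BIW10] and information-theoretic homomorphic secret sharing [BGI+18].

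The root counting in Lemma 2 is classical. It is a discrete form of the Strang–Fix argument for B-splines [SF73], and similar moment conditions occur for dithered quantizers [GS93]. The order $t^2/k$ in Lemma 3 was suggested by quantum mean estimation [KO23], together with the link between approximate degree and bounded indistinguishability [BIVW16]. The proof uses neither result. The interpolation in Proposition 4.4 is a standard way to approximate symmetric functions by polynomials.

## A Supplementary material: privacy after rounding

Nothing above uses the privacy analysis of [DKN+23], but that analysis needs a correction when $\gamma$ is large. Lemma 1 of the arXiv version states that adding geometric noise, truncating and taking the argmax is $\varepsilon$-differentially private for every $\gamma$.

For a counterexample, let $q=e^{-\varepsilon/2}$, so that the noise satisfies $\Pr[\eta_i\ge j]=q^j$. Take two coordinates, round down, and give ties to the second coordinate. The first coordinate wins with probability at least $(1-q)q^\gamma$ on the sums $(0,\gamma-1)$. It wins with probability at most $q^{2\gamma}$ on the neighboring sums $(0,\gamma)$. The ratio exceeds $e^\varepsilon$ for large $\gamma$.

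One repair is to add the same secret uniform shift from $\{0,\dots,\gamma-1\}$ to every coordinate. Suppose that each rounding map is monotone and increases by 1 when its argument increases by $\gamma$. This holds for Algorithm 1 once all shares but one are fixed. The probability $p_i(\boldsymbol x)$ of reporting $i$ is then unchanged by adding the all-ones vector to $\boldsymbol x$. For $\|\boldsymbol x'-\boldsymbol x\|_\infty\le1$, monotonicity and memorylessness give
$$p_i(\boldsymbol x')\ge p_i(\boldsymbol x+\boldsymbol 1-2\boldsymbol e_i)=p_i(\boldsymbol x-2\boldsymbol e_i)\ge q^2p_i(\boldsymbol x)=e^{-\varepsilon}p_i(\boldsymbol x).$$
Each computing server can add its own such shift locally, so the repair needs no interaction.
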